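# Nearly optimal query complexity bounds for counting edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of counting the edges of an unknown graph exactly, using queries that report the number of edges between two disjoint sets of vertices. Choi and Kim determined how many of these cross-additive queries are needed to find all the edges. We ask whether counting is easier than finding.

For a graph with at most $m$ edges, we give a randomized algorithm using $\mathcal O(\sqrt m\log\log m)$ queries, whatever the number of vertices. It also computes the total weight of a graph with arbitrary real weights, for which $\Omega(\sqrt m)$ queries are necessary. For unweighted graphs, we prove that even the parity of the number of edges requires $\Omega(\sqrt m/\log m)$ queries. For deterministic non-adaptive algorithms on sparse graphs, counting is as hard as finding.

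We also show that, for fixed $k$, any one Fourier coefficient of a $k$-bounded pseudo-Boolean function with $m$ non-zero coefficients can be computed exactly in $\sqrt m(\log m)^{\mathcal O(1)}$ evaluations. The exponent $1/2$ is best possible.

*Keywords:* Combinatorial search; Cut query; Edge counting; Graham–Pollak theorem; Fourier coefficient

## 1. Introduction

### 1.1. Edge counting problem

Let $G$ be an unknown graph on $[n]=\{1,\dots,n\}$ with at most $m$ edges. An *additive query* returns the number of edges inside a set of vertices. A *cross-additive query* $(S,T)$ returns the number $\mu_{S,T}(G)$ of edges between disjoint sets $S$ and $T$. In a weighted graph, both return sums of weights. Up to a factor of three, cross-additive queries are equivalent to the cut queries studied in [3,16].

Choi and Kim [7] proved that an unweighted graph can be found with $\mathcal O\big(\frac{m\log(n^2/m)}{\log(m+1)}\big)$ non-adaptive queries of either type, and that this is optimal. They remarked that the two types nevertheless differ in strength. One additive query confirms that a graph has a single edge, whereas $\Omega(\log n)$ cross-additive queries are needed. This raises the question of what one additive query costs in general. Is it necessary to find the edges in order to count them?

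Two upper bounds are known. One may find the graph, or one may ask the $n-1$ queries $(\{i\},\{i+1,\dots,n\})$. The simulations of additive queries in [11,13] pay this linear cost. For $m\leqslant n$, both bounds are of order at least $m$.

The closest earlier work is that of Lee, Santha, and Zhang [12], who showed that simulating an additive query on a weighted graph can require $\Omega(n)$ cut queries. They also gave a quantum algorithm that finds an unweighted graph with $\sqrt m(\log n)^{\mathcal O(1)}$ queries. A related $\Omega(n/\log n)$ bound is known for computing the trace of a matrix with entries up to $n^3$ from bilinear queries; see [15]. For unweighted graphs, we know of no earlier lower bound that is more than logarithmic. The usual methods do not apply: the output has only $\mathcal O(\log m)$ bits, and two players who divide the edges between them can simply add their counts.

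We show that the answer is about $\sqrt m$. A *randomized algorithm* may be adaptive unless stated otherwise. It must always respect its query bound and be correct with probability at least $2/3$ on each input. Logarithms are to base 2. We assume $m\geqslant4$ and, for graphs, $m\leqslant\binom n2$.

**Problem 1** *(Unweighted graphs).*

INPUT: cross-additive access to an unweighted graph on $[n]$ with at most $m$ edges

OUTPUT: the number of edges

**Theorem 1.1.**

(i) *Problem 1 has a randomized algorithm using $\mathcal O(\sqrt m\log\log m)$ queries and a deterministic algorithm using $\mathcal O(\sqrt m\log n)$ queries.*

(ii) *Every randomized algorithm for Problem 1 uses $\Omega(\sqrt m/\log m)$ queries, even if only the parity of the answer is required.*

In particular, counting the edges of an arbitrary graph on $n$ vertices takes $\Omega(n/\log n)$ queries. With weights, our bounds differ by only a factor of $\log\log m$.

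**Problem 2** *(Weighted graphs).*

INPUT: cross-additive access to a graph on $[n]$ with at most $m$ edges, whose weights are arbitrary non-zero reals

OUTPUT: the sum of the weights

**Theorem 1.2.**

(i) *Problem 2 has a randomized algorithm using $\mathcal O(\sqrt m\log\log m)$ queries.*

(ii) *Every randomized algorithm for Problem 2 uses $\Omega(\sqrt m)$ queries, even if the weights are positive integers of size $\mathcal O(m^2)$.*

Adaptivity saves only a constant factor in finding an unweighted graph. For counting, it is essential.

**Theorem 1.3.** *Suppose that $m\leqslant n$. A non-adaptive algorithm for Problem 1 uses $\Omega\big(\frac{m\log(n/m)}{\log m}\big)$ queries if it is deterministic, and $\Omega(m/\log m)$ queries if it is randomized.*

For $m\leqslant n^{1-\varepsilon}$ with fixed $\varepsilon>0$, the first bound matches the Choi–Kim bound for finding the whole graph.

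### 1.2. Related problem

Cross-additive queries were motivated in [7] by the problem of finding Fourier coefficients. A function $f:\{0,1\}^n\to\mathbb R$ is *$k$-bounded* if it is a sum of functions of at most $k$ variables each. For fixed $k$, such a function with $m$ non-zero Fourier coefficients can be found in $\mathcal O(m\log n)$ evaluations [6], and even in $\mathcal O(\frac{m\log n}{\log m})$ [5]. The algorithm of [7] obtains the constant coefficient last, after all the others are known. We consider the cost of obtaining just one.

**Problem 3** *(One Fourier coefficient).*

INPUT: a set $T\subseteq[n]$, and evaluation access to a $k$-bounded function $f$ with at most $m$ non-zero Fourier coefficients

OUTPUT: the exact value of $\widehat f(T)$

**Theorem 1.4.** *Fix $k\geqslant2$ and let $\kappa=\lfloor k/2\rfloor$.*

(i) *Problem 3 has a randomized algorithm using $\mathcal O(\sqrt m(\log m)^{\kappa})$ evaluations. For $k\leqslant3$, $\mathcal O(\sqrt m\log\log m)$ evaluations suffice.*

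(ii) *If $m\leqslant n^{2\kappa}$, every randomized algorithm for Problem 3 with $T=\emptyset$ uses $\Omega(\sqrt m)$ evaluations.*

For example, suppose that $f$ counts the satisfied clauses of an unknown CNF formula with at most $m$ clauses, each on exactly $k$ variables. The mean of $f$ is $1-2^{-k}$ times the number of clauses, so about $\sqrt m$ evaluations determine that number.

**Table 1.** Bounds for randomized algorithms.

| | Unweighted graphs | Weighted graphs | One Fourier coefficient |
|---|---|---|---|
| upper bound | $\mathcal O(\sqrt m\log\log m)$ | $\mathcal O(\sqrt m\log\log m)$ | $\mathcal O(\sqrt m(\log m)^{\kappa})$ |
| lower bound | $\Omega(\sqrt m/\log m)$ | $\Omega(\sqrt m)$ | $\Omega(\sqrt m)$ |
| range of $m$ | $m\leqslant\binom n2$ | $m\leqslant\binom n2$ | $m\leqslant n^{2\kappa}$ |

### 1.3. Organization

Section 2 presents our main algorithmic tool, which tests many sets for edges at a constant cost per set and with polynomially small error. Section 3 proves the upper bounds for graphs. The lower bounds for unweighted and weighted graphs are in Sections 4 and 5. Section 6 treats Fourier coefficients, and Section 7 discusses the remaining gaps.

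## 2. Testing sets in batches

Write $w(uv)$ for the weight of a pair $uv$, which is 0 for a non-edge, and $w(G)$ for the total weight. A set of vertices is *independent* if it contains no edge. Querying a random bipartition of a set tests its independence with constant error, so error $1/p$ costs $\mathcal O(\log p)$ queries. We show that the logarithm can be avoided when enough sets are tested together.

For $x,y\in\mathbb R^n$, define the bilinear form
$$\Lambda(x,y)=\sum_{u<v}w(uv)\,(x(u)-x(v))\,(y(u)-y(v)).$$
For any sets $A,B\subseteq[n]$,
$$\Lambda(1_A,1_B)=\mu_{A\cap B,\,[n]\setminus(A\cup B)}(G)-\mu_{A\setminus B,\,B\setminus A}(G).$$
Thus $\Lambda(x,y)$ costs two queries if $x$ and $y$ are binary. If one is binary and the other has entries in $\{0,\dots,K\}$, it costs $2\lceil\log(K+1)\rceil$ queries by binary expansion.

The next lemma rests on a classical property of finite nets [4]: the collinearity matrix of a net with few parallel classes is a multiple of the identity plus a matrix of small rank.

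**Lemma 2.1.** *Let $p\geqslant2$ be a power of 2, and let $U_1,\dots,U_{p^4}$ be disjoint, possibly empty, sets of vertices. Suppose that $x_j,y_j\in\{0,\dots,p-1\}^n$ vanish outside $U_j$. Then $\sum_j\Lambda(x_j,y_j)$ can be computed with $\mathcal O(p^4)$ queries.*

**Proof.** Identify the indices $j$ with the points of an affine plane of order $p^2$. Choose $p-1$ parallel classes $\mathcal L_1,\dots,\mathcal L_{p-1}$. Below, $L$ ranges over the fewer than $p^3$ lines in these classes. For $L\in\mathcal L_a$, let $z_L$ be the indicator vector of
$$\bigcup_{i\in L}\{v\in U_i:x_i(v)\geqslant a\}.$$
Put $\tilde x_j=\sum_{L\ni j}z_L-x_j$.

The vector $\tilde x_j$ is binary. If $v\in U_j$, then $\sum_{L\ni j}z_L(v)$ counts the integers $a$ with $1\leqslant a\leqslant x_j(v)$, so $\tilde x_j(v)=0$. If $v\in U_i$ with $i\ne j$, only the line through $i$ and $j$ can contribute, so $\tilde x_j(v)\in\{0,1\}$. All other entries are zero.

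Define $z'_L$ and $\tilde y_j$ from the $y_j$ in the same way. Bilinearity gives
$$\sum_j\Lambda(x_j,y_j)=\sum_L\Lambda\Big(z_L,\sum_{j\in L}y_j\Big)-\sum_L\Lambda\Big(\sum_{j\in L}\tilde x_j,z'_L\Big)+\sum_j\Lambda(\tilde x_j,\tilde y_j).$$
The last sum costs $2p^4$ queries. Each term in the other two sums has one binary argument and one with entries in $\{0,\dots,p^2\}$. These sums therefore cost $\mathcal O(p^3\log p)$ queries. □

**Corollary 2.2** *(Batch test).* *For $p$ and $U_1,\dots,U_{p^4}$ as above, there is a test using $\mathcal O(p^4)$ queries that is negative if all the sets are independent, and is otherwise positive with probability at least $1-2/p$.*

**Proof.** Choose $x,y\in\{0,\dots,p-1\}^n$ independently and uniformly. Let $x_j,y_j$ agree with $x,y$ on $U_j$ and vanish elsewhere, and let $x_jy_j$ be their entrywise product. The test is positive if
$$Z=\sum_j\Lambda(x_j,y_j)-\sum_j\Lambda(x_jy_j,1_{U_j})$$
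is non-zero. The entries of $x_jy_j$ have at most two digits in base $p$, so three applications of Lemma 2.1 compute $Z$.

An edge with exactly one end in $U_j$ contributes equally to the $j$th terms of the two sums. An edge inside $U_j$ contributes nothing to the second sum. Hence
$$Z=\sum_j\sum_{\{u,v\}\subseteq U_j}w(uv)\,(x(u)-x(v))\,(y(u)-y(v)).$$
This is zero if all the sets are independent. If some $U_j$ contains an edge $uv$, then $Z$ is a quadratic polynomial in which $x(u)y(v)$ has coefficient $-w(uv)\ne0$. By the Schwartz–Zippel lemma, it vanishes with probability at most $2/p$. □

## 3. Counting edges

We now prove Theorems 1.1(i) and 1.2(i). Given a partition $U_1,\dots,U_r$ of $[n]$, call an edge *inner* if both its ends lie in one part. If there is no inner edge, then
$$w(G)=\sum_{i=1}^{r-1}\mu_{U_i,\,U_{i+1}\cup\dots\cup U_r}(G).\tag{1}$$
Both algorithms find a partition into about $\sqrt m$ independent sets and then apply (1).

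### 3.1. Randomized algorithm

The procedure $\mathrm{Refine}(U,r)$ starts with the single piece $U$ and repeats the following step $r$ times. For each current piece $P$, choose a uniform subset $A\subseteq P$ and query $(A,P\setminus A)$. If the answer is non-zero, choose a fresh uniform subset $B\subseteq P$, and replace $P$ by the four pieces determined by $A$ and $B$.

**Lemma 3.1.** *Each replacement separates the ends of some edge. If $U$ contains $e$ edges, then $\mathrm{Refine}(U,6s)$ uses at most $6s(1+3e)$ queries, and each of these edges remains inside a piece with probability at most $2^{-s}$.*

**Proof.** A non-zero answer implies that an edge crosses between $A$ and $P\setminus A$. Hence there are at most $e$ replacements and at most $1+3e$ pieces.

Suppose that $P$ contains an edge $uv$. As in [7, Lemma 4.3], fix $A\setminus\{u,v\}$. The answers for the four placements of $u,v$ satisfy
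$$a_{01}+a_{10}-a_{00}-a_{11}=2w(uv)\ne0.$$
Thus $P$ is replaced with probability at least $1/4$, and $B$ then separates $u$ from $v$ with probability $1/2$. The edge survives all the steps with probability at most $(7/8)^{6s}\leqslant2^{-s}$. □

The algorithm enlarges its batches as inner edges become rare. Schedules of this kind go back to the amortized equality protocol of Feder, Kushilevitz, Naor, and Nisan [8].

**Algorithm**

1. Put each vertex independently and uniformly into one of $t=\lceil\sqrt m\rceil$ parts.
2. Apply $\mathrm{Refine}(U,360)$ to every part $U$, and set $s=12$.
3. While $2^{5s}<10t$, perform the following *phase* with $p=2^s$.
   - Group the parts into batches of $p^4$, padding the last batch with empty sets.
   - Apply the batch test to every batch.
   - Apply $\mathrm{Refine}(U,6s)$ to every part $U$ of every positive batch.
   - Replace $s$ by $s'=\lfloor(6s-2)/5\rfloor$.
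4. Return the right-hand side of (1).

**Proof of Theorem 1.2(i).** Let $X_0$ be the number of inner edges after Step 1, so that $\mathbb E X_0\leqslant m/t\leqslant t$. By Lemma 3.1, there are never more than $t+3X_0$ parts. Steps 2 and 4 therefore use $\mathcal O(t)$ queries in expectation.

We claim that, whenever the loop condition is checked, the number $X$ of inner edges satisfies
$$\mathbb E X\leqslant t\,2^{-5s}.\tag{2}$$
This holds after Step 2 by Lemma 3.1. An inner edge survives a phase only if its batch tests negative or it survives Refine. Conditional on the past, this has probability at most $2/p+1/p\leqslant2^{2-s}$. The expectation after the phase is thus at most $t\,2^{2-6s}\leqslant t\,2^{-5s'}$, which proves (2).

In any phase, $p^4<10t$, so the batch tests use $\mathcal O(t+X_0)$ queries. At most $X$ batches are positive, so the calls to Refine use at most $6s(p^4+3)X$ queries. By (2), the expectation of this quantity is $\mathcal O(st/p)=\mathcal O(t)$.

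For $s\geqslant12$, we have $s'\geqslant(6s-6)/5\geqslant1.1s$. There are consequently $\mathcal O(\log\log m)$ phases, and the expected total cost is $\mathcal O(\sqrt m\log\log m)$.

When the loop ends, (2) shows that an inner edge remains with probability at most $1/10$. Stop the algorithm if it exceeds ten times the bound on its expected cost. By Markov's inequality, it then returns $w(G)$ with probability at least $4/5$. □

### 3.2. Deterministic algorithm

**Proof of Theorem 1.1(i).** Only the deterministic bound remains. For $0<\varepsilon\leqslant1/2$, there is a list of $\lceil\varepsilon^{-2}\ln n\rceil$ subsets of $[n]$ such that every pair of vertices is separated by at least a $1/2-\varepsilon$ fraction of them. Indeed, by Hoeffding's inequality, a random list fails for a given pair with probability at most $n^{-2}$.

Given a part $U$, query $(U\cap A,U\setminus A)$ for every $A$ in the list, and split $U$ according to the largest answer. At most a $1/2+\varepsilon$ fraction of its edges remain inner.

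Let $J=\lceil\log\sqrt m\rceil$ and start with the single part $[n]$. For $j=0,\dots,J-1$, split all $2^j$ parts in this way, using $\varepsilon=2^{-1-(J-j)/4}$. The cost is
$$\sum_{j<J}\mathcal O\big(2^{j+(J-j)/2}\log n\big)=\mathcal O(\sqrt m\log n).$$
The number of inner edges left is at most $m2^{-J}\prod_{i\geqslant1}(1+2^{-i/4})=\mathcal O(\sqrt m)$.

Now give the vertices distinct labels of $\lceil\log n\rceil$ bits. For each bit in turn, query the bipartition it defines in every current part, and split the part if the answer is non-zero. Each split removes an inner edge, so there are always $\mathcal O(\sqrt m)$ parts. No inner edge survives, since its ends differ in some bit. This stage costs $\mathcal O(\sqrt m\log n)$ queries, and (1) completes the count. □

## 4. Lower bounds for unweighted graphs

### 4.1. Adaptive algorithms

Let $N$ be the largest integer with $\binom N2\leqslant m$. Then $N\leqslant n$ and $N=\Theta(\sqrt m)$, and we may assume that $N$ is large. Set
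$$\ell=\Big\lfloor\frac{N}{20\lceil\log N\rceil}\Big\rfloor.$$
Let $G$ be a uniformly random graph on $[N]$, with the other vertices isolated. We may assume that queries involve only $[N]$.

**Lemma 4.1** *(Main lemma).* *Fix queries $(S_j,T_j)$ and integers $a_j$ for $1\leqslant j\leqslant\ell$. Let $F$ be the event that $\mu_{S_j,T_j}(G)=a_j$ for all $j$. Then*
$$\big|\mathbb E\big[(-1)^{w(G)}1_F\big]\big|\leqslant e^{-N/5}.$$

**Proof of Theorem 1.1(ii).** Consider a deterministic algorithm that makes $\ell$ adaptive queries and outputs a bit $b$. Its sequence of answers determines both its queries and $b$. The event of receiving a given sequence therefore has the form in Lemma 4.1. There are at most $N^{2\ell}\leqslant e^{N/10}$ sequences, so
$$\big|\mathbb E(-1)^{w(G)+b}\big|\leqslant e^{-N/10}.$$
The algorithm thus guesses the parity with probability at most $\frac12+\frac12e^{-N/10}<\frac23$. Averaging over random choices gives the same bound for a randomized algorithm. □

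To prove Lemma 4.1, we use an analogue modulo 2 of the principle that a matrix close to the identity has large rank [2]. It has to hold however the nearby odd integers are chosen, which is why we argue with determinants.

**Lemma 4.2.** *Let $M$ be a symmetric $N\times N$ matrix with zero diagonal, entries in $[0,2\ell]$, and rank at most $2\ell$. Let $\delta_{uv}$ be the distance from $M_{uv}$ to the nearest odd integer. Then $\sum_{u<v}\delta_{uv}^2\geqslant N/5$.*

**Proof.** Obtain $A$ from $M$ by rounding each off-diagonal entry to a nearest odd integer. Put $r=12\ell\lceil\log N\rceil$, an even number that is at most $3N/5$. For $R\subseteq[N]$ of size $r$, let $A_R$ and $M_R$ be the principal submatrices on $R$. We claim that
$$\|A_R-M_R\|_F^2>r/4,\tag{3}$$
where $\|\cdot\|_F$ is the Frobenius norm.

Modulo 2, $A_R$ agrees with the $r\times r$ matrix having zeros on the diagonal and ones elsewhere. The determinant of that matrix is $1-r$, which is odd. Hence $|\det A_R|\geqslant1$.

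Let $\sigma_1\geqslant\dots\geqslant\sigma_r$ be the singular values of $A_R$. Each is at most $\|A_R\|_F\leqslant r(2\ell+1)\leqslant N^2$. Since $M_R$ has rank at most $2\ell$, the Eckart–Young theorem gives
$$\sum_{j>2\ell}\sigma_j^2\leqslant\|A_R-M_R\|_F^2.$$
If (3) fails, these $r-2\ell\geqslant r/2$ squares have mean at most $1/2$. The arithmetic–geometric mean inequality then yields
$$(\det A_R)^2\leqslant N^{8\ell}\,2^{-(r-2\ell)}<1,$$
a contradiction. This proves (3).

Averaging (3) over all $R$ gives
$$\frac{r(r-1)}{N(N-1)}\cdot2\sum_{u<v}\delta_{uv}^2>\frac r4.$$
Therefore $\sum_{u<v}\delta_{uv}^2>\frac{N(N-1)}{8(r-1)}\geqslant\frac{N^2}{8r}\geqslant\frac N5$. □

**Proof of Lemma 4.1.** For $\theta\in[0,1]^\ell$, let
$$M(\theta)=2\sum_{j=1}^{\ell}\theta_j\big(1_{S_j}1_{T_j}^{\mathsf T}+1_{T_j}1_{S_j}^{\mathsf T}\big).$$
Since $S_j$ and $T_j$ are disjoint, this matrix satisfies the hypotheses of Lemma 4.2. The answers are integers, so
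$$1_F=\int_{[0,1]^\ell}\exp\Big(2\pi\mathrm i\sum_j\theta_j\big(\mu_{S_j,T_j}(G)-a_j\big)\Big)\,d\theta.$$
By independence of the edges,
$$\mathbb E\big[(-1)^{w(G)}1_F\big]=\int_{[0,1]^\ell}e^{-2\pi\mathrm i\,\theta\cdot a}\prod_{u<v}\frac{1-e^{\pi\mathrm iM_{uv}(\theta)}}2\,d\theta.$$
The factor for $uv$ has absolute value $\cos(\pi\delta_{uv}/2)$. This is at most $e^{-\delta_{uv}^2}$, because $\cos x\leqslant e^{-x^2/2}$ on $[0,\pi/2]$. By Lemma 4.2, the integrand has absolute value at most $e^{-N/5}$ everywhere. □

### 4.2. Non-adaptive algorithms

**Proof of Theorem 1.3.** For a vertex $u$ and a set $X$ of at most $m$ vertices, let $G_{u,X}$ be the star joining $u$ to $X\setminus\{u\}$. Fix queries $(S_j,T_j)$, $1\leqslant j\leqslant q$. Let $Y$ be the list consisting of $|X|$ and all the numbers $|X\cap S_j|$ and $|X\cap T_j|$. It takes at most $(m+1)^{2q+1}$ values.

The $j$th answer for $G_{u,X}$ is $|X\cap T_j|$ if $u\in S_j$, is $|X\cap S_j|$ if $u\in T_j$, and is zero otherwise. Knowing only $Y$, we can therefore run the algorithm on $G_{u,X}$ for every $u$. A correct count tells whether $u\in X$, since it equals $|X|-1$ in that case and $|X|$ otherwise.

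For a deterministic algorithm, $Y$ thus determines $X$. Hence $(m+1)^{2q+1}\geqslant\binom nm\geqslant(n/m)^m$, which gives the first bound.

For a randomized algorithm, choose $X\subseteq[m]$ and $u\in[m]$ independently and uniformly. Fix the algorithm's random choices so that its average error is at most $1/3$. Subadditivity of entropy, Fano's inequality, and concavity of the binary entropy function $H_2$ give $H(X\mid Y)\leqslant mH_2(1/3)$. Consequently,
$$(2q+1)\log(m+1)\geqslant H(Y)\geqslant\big(1-H_2(1/3)\big)m.\qquad\square$$

## 5. Lower bound for weighted graphs

Theorem 1.2(ii) follows from two lemmas that will be used again in Section 6. The first is a case of Siegel's lemma.

**Lemma 5.1.** *Given at most $R/2$ vectors in $\{-1,0,1\}^R$, there is a non-zero $\gamma\in\mathbb Z^R$ orthogonal to all of them with $\|\gamma\|_\infty\leqslant R$.*

**Proof.** Each inner product takes at most $R^2+1$ values on $\{0,\dots,R\}^R$. Since $(R^2+1)^{R/2}<(R+1)^R$, two points of this set have the same inner products. Take their difference. □

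**Lemma 5.2.** *Suppose that the allowed queries and a target $\tau$ are linear functions on $\mathbb R^d$, and let $K$ be a positive integer. Assume that for any $q$ allowed queries there is $z\in\mathbb Z^d$ on which they all vanish, with $\|z\|_\infty\leqslant K$ and $\tau(z)\ne0$. Then no randomized algorithm with $q$ queries computes $\tau$ on $\{1,\dots,20dK\}^d$.*

**Proof.** It suffices to bound the success probability $\rho$ of a deterministic algorithm on a uniform input $x$. Call $x$ *interior* if all its coordinates lie in $(K,20dK-K]$. This has probability at least $9/10$.

For each sequence of answers, fix a vector $z$ for the corresponding queries. Map an interior input $x$ to $x+z$, where $z$ belongs to the answers for $x$. The image is a valid input with the same answers, so the map is injective. It sends inputs on which the algorithm is correct to inputs on which it is wrong. Hence $\rho-1/10\leqslant1-\rho$, and $\rho<2/3$. □

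The choice of $z$ below comes from Tverberg's proof [17] of the Graham–Pollak theorem [9].

**Proof of Theorem 1.2(ii).** Take $N$ as in Section 4.1, and let the input be the weight vector of the complete graph on $[N]$. Given at most $N/2-1$ queries $(S_j,T_j)$, apply Lemma 5.1 to the all-ones vector and the vectors $1_{S_j}$. Set $z(uv)=\gamma_u\gamma_v$. Every query has answer
$$\Big(\sum_{u\in S_j}\gamma_u\Big)\Big(\sum_{v\in T_j}\gamma_v\Big)=0$$
on $z$, while the total weight of $z$ is $-\frac12\sum_u\gamma_u^2\ne0$. Lemma 5.2 applies with $d=\binom N2$ and $K=N^2$, so the weights are at most $10N^4=\mathcal O(m^2)$. □

## 6. Finding one Fourier coefficient

Write $f=\sum_S\widehat f(S)\psi_S$, where $\psi_S(x)=(-1)^{\sum_{i\in S}x_i}$, and let $\mathcal S=\{S:\widehat f(S)\ne0\}$. The function is $k$-bounded exactly when every member of $\mathcal S$ has size at most $k$. For $A\subseteq[n]$, define
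$$D_Af(x)=\tfrac12\big(f(x)-f(x\oplus1_A)\big).$$
This operator keeps the terms with $|S\cap A|$ odd and deletes the others. A product of $j$ such operators can be evaluated at a point with $2^j$ evaluations of $f$.

If $|T|>k$, then $\widehat f(T)=0$. Otherwise, the function $\psi_T\cdot\big(\prod_{i\in T}D_{\{i\}}\big)f$ is $k$-bounded, has at most $m$ non-zero coefficients, and has mean $\widehat f(T)$. It is therefore enough to treat $T=\emptyset$.

Take a complete binary tree of height $h=\lceil\log(10k^2m)\rceil$, and put each variable independently at a uniform leaf. Let $U_\nu$ be the set of variables in the subtree rooted at a node $\nu$. The placement is *proper* if no member of $\mathcal S$ has two variables at the same leaf. It fails to be proper with probability at most $m\binom k22^{-h}\leqslant1/20$.

An internal node $\nu$ with children $\nu0,\nu1$ *splits* $S$ if $|S\cap U_{\nu0}|$ and $|S\cap U_{\nu1}|$ are both odd. The operator $C_\nu=D_{U_{\nu0}}D_{U_{\nu1}}$ keeps exactly the terms that $\nu$ splits. The next lemma lets one node account for two variables. The same saving occurs in partitions of complete hypergraphs into complete multipartite ones [1].

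**Lemma 6.1.** *If the variables of $S$ lie at distinct leaves, then exactly $\lfloor|S|/2\rfloor$ nodes split $S$. Moreover, $S$ contains disjoint pairs, one in $U_\nu$ for each such node $\nu$.*

**Proof.** Move the variables of $S$ toward the root, one level at a time. Whenever two meet at a node, pair them and remove them. By induction, one variable moves on from $\nu$ if $|S\cap U_\nu|$ is odd, and none does otherwise. A pair is thus formed at $\nu$ exactly when $\nu$ splits $S$. At most one variable is left at the end. □

For a proper placement, it follows that $(1-D_{[n]})\prod_\nu(1-C_\nu)$ deletes every non-constant term of $f$. Expanding the product gives
$$\widehat f(\emptyset)=\sum_{|I|\leqslant\kappa}(-1)^{|I|}\Big((1-D_{[n]})\prod_{\nu\in I}C_\nu f\Big)(0),\tag{4}$$
where $I$ ranges over sets of internal nodes. Larger sets contribute nothing, by Lemma 6.1.

For $1\leqslant j\leqslant\kappa$, call a tuple $(\nu_1,\dots,\nu_j)$ of nodes *occupied* if some $S\in\mathcal S$ contains disjoint pairs $P_1,\dots,P_j$ with $P_i\subseteq U_{\nu_i}$. Repeated nodes are allowed. By Lemma 6.1, a non-empty $I$ contributes to (4) only if its nodes form an occupied tuple. We show that these tuples are few and can be recognized.

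**Lemma 6.2.** *The expected number of occupied tuples is $\mathcal O(\sqrt m\,h^{\kappa-1})$.*

**Proof.** Put $B=mk^k$. There are at most $B$ ways to choose a member of $\mathcal S$ and $2j$ distinct variables from it in order. A $j$-tuple whose depths sum to $d$ is therefore occupied with probability at most $\min\{1,B4^{-d}\}$. There are at most $(h+1)^{j-1}2^d$ such tuples, and
$$\sum_{d\geqslant0}\min\{2^d,B2^{-d}\}\leqslant4\sqrt B.$$
Summing over $j\leqslant\kappa$ proves the lemma. □

**Lemma 6.3.** *There is a test using at most $2^k$ evaluations that is negative on an unoccupied tuple, and is positive on an occupied tuple with probability at least $(2k+2)^{-k}$.*

**Proof.** Given $(\nu_1,\dots,\nu_j)$, color the variables independently and uniformly with $0,1,\dots,2j$. Let $A_{2i-1}$ and $A_{2i}$ consist of the variables in $U_{\nu_i}$ with colors $2i-1$ and $2i$, respectively. Evaluate $g=D_{A_1}\cdots D_{A_{2j}}f$ at a uniform point. The test is positive if the value is non-zero.

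Any term of $g$ meets all the disjoint sets $A_1,\dots,A_{2j}$, so $g=0$ for an unoccupied tuple. Suppose that $S,P_1,\dots,P_j$ witness that the tuple is occupied. With probability at least $(k+1)^{-k}$, each $P_i$ receives the colors $2i-1$ and $2i$, and the rest of $S$ receives color 0. In that case $\widehat g(S)\ne0$.

Finally, a non-zero $k$-bounded function is non-zero on at least a $2^{-k}$ fraction of the cube. Indeed, it remains non-zero however we fix the variables outside a term of largest degree. □

**Proof of Theorem 1.4(i).** For each $j\leqslant\kappa$, begin a search at the tuple consisting of $j$ copies of the root. Examine a tuple by repeating the test of Lemma 6.3 $Ch$ times. If some test is positive, also examine the at most $2j$ tuples obtained by replacing one of its nodes by a child. No tuple is examined twice.

There are at most $\kappa2^{(h+1)\kappa}$ tuples in all. For a sufficiently large $C=C(k)$, the probability that any examined occupied tuple has only negative tests is therefore at most $1/20$. Replacing a node by its parent preserves occupancy. Outside this failure event, the search thus finds every occupied tuple.

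We then evaluate the terms of (4) for $I=\emptyset$ and for the sets of internal nodes given by the tuples found, taking each set once. By Lemma 6.2, the expected total cost is $\mathcal O(\sqrt m\,h^\kappa)$. Stopping at ten times this bound leaves a total error probability of at most $1/20+1/20+1/10<1/3$.

For $k\leqslant3$, the function $g=(1-D_{[n]})f$ has terms only of degrees 0 and 2. Following [7], let $G$ be the graph with weights $\widehat f(\{u,v\})$. Then $\mu_{A,B}(G)=D_AD_Bg(0)$ for disjoint $A,B$, and $\widehat f(\emptyset)=g(0)-w(G)$. Theorem 1.2(i) gives the improved bound. □

The lower bound uses the squaring argument familiar from Rao's bound for orthogonal arrays [10,14].

**Proof of Theorem 1.4(ii).** Choose the largest $N\leqslant n$ such that $d=\sum_{i\leqslant2\kappa}\binom Ni$ is at most $m$. Since $m\leqslant n^{2\kappa}$, the number $R=\sum_{i\leqslant\kappa}\binom Ni$ is $\Omega(\sqrt m)$. Take as inputs the $2\kappa$-bounded functions of the first $N$ variables, each identified with its $d$ coefficients.

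Given at most $R/2$ points, Lemma 5.1 provides a non-zero $\kappa$-bounded function $g$ of these variables that vanishes at all the points and has integer coefficients of absolute value at most $R$. The function $g^2$ is $2\kappa$-bounded, vanishes at the same points, and has positive mean. Its coefficients are integers of absolute value at most $R^3$. Apply Lemma 5.2 with $K=R^3$. □

## 7. Concluding remarks

The exponent of $m$ is $1/2$ in all three problems, but we have not determined the complexities up to constant factors. For weighted graphs, it remains open whether the factor $\log\log m$ can be removed.

For unweighted graphs with no restriction on $m$, the complexity lies between $\Omega(n/\log n)$ and $n-1$. A linear lower bound would have to use more than we did. Up to constants, the proof in Section 4.1 also covers queries $x^{\mathsf T}Ay$, where $A$ is the adjacency matrix and $x,y$ are integer vectors with disjoint supports and entries of size $n^{\mathcal O(1)}$. In that model, $\mathcal O(n\log\log n/\log n)$ queries suffice.

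To see this, divide the vertices into parts of size about $\log n$ and count the edges between parts as in (1). Choose $r=\Theta(\log n/\log\log n)$ distinct primes $p_j$ that exceed the part size and have product $P=n^{\mathcal O(1)}$. For vertices $u_1,\dots,u_r$ in distinct parts $U_1,\dots,U_r$, query
$$x=\sum_j\frac P{p_j}1_{\{u_j\}},\qquad y=\sum_j\frac P{p_j}1_{U_j\setminus\{u_j\}}.$$
The answer modulo $p_j$ determines the degree of $u_j$ inside $U_j$. Thus $\mathcal O(n/r)$ queries count the inner edges.

Finally, keeping track of $k$ in Section 6 gives the bound $\sqrt m\,(k\log m)^{\mathcal O(k)}$, which is $m^{1/2+o(1)}$ for $k=o(\log m/\log\log m)$. When $k=\log m$, every function of $k$ variables is allowed, and its mean requires $\Omega(m)$ evaluations. It would be interesting to determine the complexity between these two ranges.
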